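# Distributed Time Sharing of On-Off Channels: The Full Throughput Region and Three Orders of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ anonymous users who share $N$ slotted on-off channels modeled as alternating renewal processes. The users enter at different times, do not know $K$, and cannot tell a collision from an off slot. Each knows only its own throughput target. Chen and Tong obtained finite expected regret for $K\le N$ and targets that a fixed channel allocation can meet. We give one distributed policy that achieves the whole centralized time sharing region, including its boundary, for all $K$ and $N$. Its expected regret is finite in the interior and on a part of the boundary, and these together contain the fixed allocation region. On each remaining face, the regret after $n$ slots is $O(\log\log n)$ or $O(\log n)$, according to an explicit criterion. For Bernoulli channels, both orders are optimal at almost every point of the corresponding faces.

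*Index terms:* Multiaccess, distributed learning, time sharing, regret lower bounds.

## I. Introduction

Suppose that several agents must divide randomly available resources. Each knows only its own demand, and they can influence one another only by using the resources. A central controller would let them take turns. We ask how much is lost when they must work out the turns by themselves.

We study this question in the multiaccess model of Chen and Tong [1]. Channel $j$ is on for a fraction $\eta_j$ of the time, where $1>\eta_1\ge\dots\ge\eta_N>0$. User $i$ wants throughput $r_i>0$, and $r_{(1)}\ge\dots\ge r_{(K)}$ are the ordered targets. The main theorem of [1] gives finite expected regret for $K\le N$ on the fixed allocation region
$$\overline{\mathscr R}=\{\mathbf r:\ r_{(j)}\le \eta_j,\ 1\le j\le K\}.$$

Time sharing and the case $K>N$ are excluded in [1], on the ground that distributed users cannot in general match a controller there. We show that they can match its throughput, and we determine the order of the regret that they must pay.

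### A. Summary of Results

Put $\eta_j=0$ for $j>N$. With time sharing, a controller achieves
$$\mathscr P=\Big\{\mathbf r\ge 0:\ \sum_{j\le k}r_{(j)}\le\sum_{j\le k}\eta_j,\ \ 1\le k\le K\Big\}.\tag{1}$$
Indeed, by the majorization theorem [17], (1) holds exactly when $\mathbf r$ is dominated by a convex combination of the permutations of $(\eta_1,\dots,\eta_K)$. For Bernoulli channels no controller can do better. For channels with memory, $\mathscr P$ is the region of controllers that do not use the state realizations.

Call $k\in\{0,\dots,K\}$ *tight* if the two sums in (1) are equal. If $k'<k$ are consecutive tight indices, the indices $k'+1,\dots,k$, and the corresponding users, form a *group*. Indices beyond the last tight one belong to no group. A group is *large* if it has at least three members. The groups determine the order $\phi(n)$ of the regret.

| Type of $\mathbf r$ | Definition | $\phi(n)$ |
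|---|---|---|
| I | no large group | $1$ |
| II | exactly one large group, and it contains $N$ and $N+1$ | $\log\log n$ |
| III | all other cases | $\log n$ |

Since the targets are positive, a tight index $k\ge N$ must equal $K$. Hence $\mathbf r\in\mathscr P$ has type III exactly when some large group ends at an index $k\le N$.

Theorem 1 gives one policy with expected regret $O(\phi(n))$ at every positive $\mathbf r\in\mathscr P$. Interior points have no groups, and points of $\overline{\mathscr R}$ have only groups of size one. Both are of type I, so the theorem recovers and extends the finite regret guarantee of [1]. It also dispenses with the known lower bound on the targets that is used there. Theorem 2 gives matching lower bounds for types II and III.

The three orders have a simple explanation. A group has no spare capacity. In a group of two, each member can infer the other's target from its own. In a large group, about $\log n$ digits of the targets must be exchanged by slot $n$. If the group has more members than channels, a member can listen while it waits for its turn, and the timing of one skipped transmission can carry many digits. Otherwise every member must transmit all the time, and each digit has a constant cost.

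### B. Related Work

Decentralized bandit formulations of channel access [2], [3] maximize the total reward when the channel means are unknown. Asynchronous players with collision sensing are treated in [4].

The closest work after [1] concerns individual targets.

- Bistritz, Baharav, Leshem and Bambos [5] obtain constant regret for targets that a fixed matching can meet.
- Bistritz and Bambos [6] achieve the interior of the time sharing region when the agents can communicate over a graph.
- Sentenac, Boursier and Perchet [7] stabilize queues in the interior of (1), given identities, the number of users and shared randomness.
- Liu and Fang [8] obtain constant regret through randomized matchings, without explicit communication.

These papers also learn the channel means, which are known here as in [1]. To our knowledge, their time sharing guarantees need a positive margin from the boundary. We treat the boundary as well, identify the optimal regret there, and allow anonymous asynchronous users and channels with memory.

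Several ingredients are borrowed. Growing detection periods, and transmitting in order to announce one's presence, come from [1]. Our ranking step is a form of musical chairs [9], [10], and sending digits through collisions follows [11]. The low cost of signaling by timing is familiar from capacity per unit cost [13] and from communication with synchronized clocks [14]. Comparison with a system of noninteracting users is used for symmetry breaking converses by Zhang, Combes and Yang [12]. The combinatorial input to our lower bounds is an inequality of Kane and Tao [15].

## II. System Model and Assumptions

### A. Channel Model

The channels are independent, and $X_j(t)\in\{0,1\}$ indicates that channel $j$ is on in slot $t$. Each channel is an alternating renewal process. Its on and off periods have positive integer lengths with a finite exponential moment. The first period may have a different law, also with an exponential moment.

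A *cycle* consists of two consecutive periods. We assume that the possible cycle lengths of each channel have greatest common divisor one. Appendix D removes this assumption when the divisors are known.

### B. User Action and Feedback

User $i$ is present from slot $\tau_i+1$ on, where the $\tau_i$ are arbitrary and fixed. It knows $r_i$, the labeled channels with their $\eta_j$, and the number of slots since its own entry. It also has private coins.

In each slot a user transmits on one channel or senses one channel. Either way, it receives $a$ if that channel is on and no other user transmits on it. It receives $\bar a$ otherwise.

### C. Regret

Let $S_i(n)$ count the successful transmissions of user $i$ up to slot $n$. The criterion of [1], for a controller that delivers the target rates, is the *mean regret*
$$r_i(n-\tau_i)^+-\mathbb E S_i(n).\tag{2}$$

Once time sharing is allowed, (2) alone is too weak. It could be met by a single lottery that gives the best channel to the winner forever. We therefore also use a pathwise criterion.

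The *service* of user $i$ in a slot is $\eta_j$ if it is the only transmitter on channel $j$, and zero otherwise. Let $G_i(n)$ be its total service up to slot $n$, and put
$$\mathcal R_n=\max_{t\le n}\ \sum_{i=1}^K\big[r_i(t-\tau_i)^+-G_i(t)\big]^+ .\tag{3}$$

Logarithms are to base two, and $\phi(n)=\phi(16)$ for $n<16$. The $\sigma$-field $\mathcal F_s$ is generated by the channel states and coins up to slot $s$. Constants $C,c>0$ may change from line to line. In the upper bounds they may depend on the channel laws, $K$, $\mathbf r$ and the entry times.

## III. A Distributed Learning and Access Policy

We call the policy *call and schedule* (CAS). Its outer layer makes all users start a *run* in the same slot. Within a run, the users exchange digits of their targets and follow a common schedule.

### A. Time Structure and Detection Periods

Each user divides the time since its entry into *detection periods*. A period of *size* $w$ is made of blocks of $w$ slots. It begins with $w$ *sweeps*. A sweep has three consecutive blocks for channel 1, then three for channel 2, and so on. The period ends with a *gate* of three blocks. Its length is thus $L=3w(Nw+1)$.

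The periods are arranged in *eras* $m=1,2,\dots$. The periods of era $m$ have sizes
$$m,\ m+1,\ \dots,\ \bar w_m=2^{2^{2^m}}.$$

### B. Policy States and State Transitions

A user is either a *caller* or a *runner*. It enters as a caller.

In each sweep, a caller transmits on channel $j$ during the three blocks for $j$. In the gate it uses channel $N$: it transmits in the first block, senses in the second, and transmits in the third. As soon as it senses $a$, it drops the rest of the gate, becomes a runner, and starts a new run with parameter $\ell_0=16+\lceil\sqrt w\rceil$.

A runner follows its run, which may reach a *final schedule* that lasts forever. It *abandons* the run in three cases.

- **(A1)** When the sweeps of a period end, there is no $j$ for which it received $a$ on channel $j$ in a middle block for $j$ of that period. It then transmits on channel $N$ throughout the gate.
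- **(A2)** When a period ends, it has followed a final schedule throughout the period, and on some channel $j$ its $h_j$ transmissions gave fewer than $\eta_jh_j-2L^{3/4}$ successes.
- **(A3)** When an era ends, it is not following a final schedule whose service rate, in the absence of collisions, is at least its target.

After abandoning a run, the user is a caller from the next period on.

### C. Exchange of Targets

We describe a run as it proceeds when all users start it together. A user applies the same rules to its own feedback whether or not this is so.

All signaling takes place on channel $N$. Users who are not told to transmit sense that channel. A slot is *clear* if channel $N$ is on and nobody transmits on it. Every user then knows whether a slot is clear. There are two elementary operations.

- In a *reset*, everyone senses until $a$ is immediately followed by $\bar a$. A reset ends in the first slot of an off period, where channel $N$ regenerates.
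- To *broadcast* a bit $b$, the sender transmits in the slots whose run time differs from $b$ modulo two. The broadcast ends at the first clear slot, whose parity is read as the bit.

A run opens with a reset, and run time is counted from the end of this reset. The run then passes through *levels* $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. A level has three steps.

**Step 1: ranking.** Let $\lambda=\lfloor\ell^{1/3}\rfloor$. All users begin unranked. There are $\lambda^2$ rounds of $1+\lambda$ slots. In the first slot of a round, each unranked user transmits with probability $1/\lambda$. A user who succeeds also transmits in the other $\lambda$ slots. If none of these $\lambda$ slots is clear, a new rank is created. It is *owned* by the successful user if there is one, and is *vacant* otherwise.

After the rounds, the unranked users transmit for $\lambda$ slots. If none of these slots is clear, the level ends with a reset. Otherwise it continues, with $K'\le\ell$ ranks.

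**Step 2: digits.** Each rank in turn broadcasts the first $\ell$ binary digits of its owner's target. For a vacant rank nobody transmits, and the digits read are arbitrary. A reset follows. The ranks are renumbered so that the numbers read satisfy $x_1\ge\dots\ge x_{K'}$.

**Step 3: schedule.** Put $\delta=2^{-\ell}$. The users compute the groups and the type of $\mathbf x$ as in Section I-A, except that $k$ counts as tight when
$$\Big|\sum_{j\le k}(\eta_j-x_j)\Big|\le k\delta.$$
They then follow the corresponding schedule below.

### D. Schedules

Taking *position* $j\le N$ means transmitting on channel $j$. Taking a position $j>N$ means sensing channel $N$.

When $\mathbf x$ has type I or II, the groups of size one or two serve themselves. A group $\{j\}$ always takes position $j$. For a group $\{j,j+1\}$ we require $\eta_{j+1}\le x_{j+1}$ and $x_j+\delta\le\eta_j$. The owners of ranks $j$ and $j+1$ compute, respectively,
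$$\theta=\frac{r-\eta_{j+1}}{\eta_j-\eta_{j+1}}\qquad\text{and}\qquad\theta=\frac{\eta_j-r}{\eta_j-\eta_{j+1}},\tag{4}$$
each from its own exact target $r$. At run time $u$, each takes its own position if $\lfloor u\theta\rfloor>\lfloor(u-1)\theta\rfloor$, and its partner's position otherwise.

The remaining ranks form the *pool*. In type III all ranks are in the pool. A *mixture* is a probability distribution, with at most $K'^2+1$ atoms, on the bijections from the pool ranks to the positions with the same indices. The *rate* of a rank is the mean of $\eta$ at its position.

By Tijdeman's theorem [16], there is a sequence of atoms in which every atom's count, in every initial segment, differs from its proportional share by less than one. The pool carries out a mixture by following such a sequence. For rational weights we take the sequence periodic.

All choices follow a fixed common rule. If a requirement fails, or a required mixture does not exist, the level ends at once.

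**Type I.** The pool uses a mixture with rational weights and rates at least $x_i+\delta$. This schedule is final.

**Type III.** The pool uses a mixture with rates at least $x_i$ for $2^\ell$ slots. The level then ends.

**Type II.** There are up to $\ell$ *stages*. Put $b_1=\ell$ and $b_{k+1}=\lfloor 9b_k/8\rfloor$. Stage $k$ has $2^{b_k}$ slots. Its mixture must give every pool rank a rate at least its $b_k$-digit value. For every ordered pair $(i,i')$ of distinct pool ranks, it must also put $i$ at position $N$ and $i'$ at position $N+1$ with probability at least $1/\ell$. The slots in which this happens form the *link* $(i,i')$.

Let $M_k=2^{b_{k+1}-b_k}$, and let $v\in\{0,\dots,M_k-1\}$ encode the next $b_{k+1}-b_k$ digits of the target of rank $i$. Number the slots of each outgoing link of $i$ consecutively. In those whose number is $v$ modulo $M_k$, the owner of $i$ senses instead of transmitting, until it has received $a$ once on that link. Each such slot is an *omission*. The receiver reads $v$ from the number of the link slot in which it sees $a$.

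After the stage, every rank broadcasts one bit, and a reset follows. A pool member sends 1 if some incoming link did not show exactly one $a$, or if the new digits admit no mixture for the next stage. In all other cases a user sends 0. The level ends if a 1 is read, or after stage $\ell$.

### E. Accuracy of the Tests

All tests in the policy rest on the following lemma, which is proved in Appendix A.

**Lemma 1.** Fix a channel $j$ and a slot $s$.

(a) If $A$ is an $\mathcal F_s$-measurable set of at most $h$ slots after $s$, then
$$\mathbb P\Big(\Big|\sum_{t\in A}(X_j(t)-\eta_j)\Big|\ge h^{3/4}\Big)\le Ce^{-ch^{1/4}}.$$

(b) The variable $V_j(s)=\sum_{t>s}\big|\mathbb E[X_j(t)\mid\mathcal F_s]-\eta_j\big|$ satisfies $\mathbb EV_j(s)^2\le C$.

The constants do not depend on $s$. Both bounds also hold conditionally on the past at a stopping time at which an off period of channel $j$ begins, with time counted from there.

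## IV. Main Results

**Theorem 1.** For all $K$ and $N$, all entry times, and every $\mathbf r\in\mathscr P$ with positive entries, CAS satisfies
$$\mathbb E\mathcal R_n\le C\phi(n),\qquad r_i(n-\tau_i)^+-\mathbb ES_i(n)\le C\phi(n)$$
for all $n$ and $i$. Consequently CAS achieves the region $\mathscr P$. Its expected regret is finite in the interior of $\mathscr P$, on $\overline{\mathscr R}$, and on all of $\mathscr P$ when $K\le2$.

For the converse we give the users more information. They start together and know $K$, their identities and a common random seed. A *distributed policy* is then any rule under which the action of user $i$ is a measurable function of $i$, the time, the seed, $r_i$ and its own past feedback.

The type is constant on the relative interior of each face of $\mathscr P$ that is not contained in a coordinate hyperplane. We call it the type of the face.

**Theorem 2.** Let the channels be Bernoulli, that is, independent from slot to slot. Let $F$ be a face of type II or III. For every distributed policy and almost every $\mathbf r\in F$, with respect to Lebesgue measure on $F$, the following hold.

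(a) Almost surely $\liminf_n\mathcal R_n/\phi(n)\ge c$, where $c>0$ depends only on $K$ and $\boldsymbol\eta$. In particular, $\mathbb E\mathcal R_n=\Omega(\phi(n))$.

(b) If $[nr_i-S_i(n)]^+=o(n^{2/3})$ almost surely for all $i$, then also
$$\max_i\big(nr_i-\mathbb ES_i(n)\big)=\Omega(\phi(n)).$$

The hypothesis of (b) excludes lotteries, and CAS satisfies it. Thus the same three orders govern the mean regret (2). "Almost every" cannot be replaced by "every", since a policy can have the schedule for one target vector built in.

The proofs are in the Appendix. For Theorem 1, Lemma 2 bounds the cost of a run that all users start together. Level $\ell$ costs $O(\ell)$. With high probability it lasts forever, a doubly exponential time, or an exponential time, in types I, II and III respectively. Lemma 3 shows that eventually runs can only start together, and Lemma 4 shows that they are rarely abandoned.

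For Theorem 2, Lemma 5 shows that three users who learn nothing about one another can fit their schedules together only for a polynomially small set of targets. We then bound how much each wasted slot can enlarge that set.

## V. Examples

The following examples are consequences of the theorems. We report no simulations.

*Two users.* Take $\boldsymbol\eta=(0.9,0.1)$ and $\mathbf r=(0.5,0.5)$. This is a version of the example given in [1] against distributed time sharing. It has type I, so its regret is finite.

*One channel.* For any $K$, the regret is finite if $\sum r_i<\eta_1$. If $\sum r_i=\eta_1$ and $K\ge3$, the optimal order on a Bernoulli channel is $\log\log n$ for almost all targets.

*An extra channel.* Take three users, Bernoulli channels with $\boldsymbol\eta=(0.6,0.3)$, and $\sum r_i=0.9$. The optimal order is $\log\log n$ almost everywhere. Now add a channel with $\eta_3=0.01$ and let $\sum r_i=0.91$. The optimal order becomes $\log n$, because nobody can listen for free any more.

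## VI. Conclusion

Anonymous asynchronous users with binary feedback can achieve the whole time sharing region of on-off channels. The optimal regret is finite, doubly logarithmic or logarithmic, and the tight constraints decide which.

Our constants depend on the instance and have not been optimized, and we have not addressed the cost of computing the mixtures. The lower bounds are proved only for Bernoulli channels. The larger region that can be reached by exploiting channel memory remains to be determined.

## Appendix

### A. Proof of Lemma 1

Let $\rho(s)$ be the time from $s$ to the next beginning of an off period. Summing over the possible starting slots of the current cycle gives $\mathbb P(\rho(s)>g)\le Ce^{-cg}$, uniformly in $s$.

Kendall's theorem [18, Theorem 15.1.1] states that the renewal probabilities of an aperiodic lifetime law with an exponential moment converge geometrically. Hence a channel started at the beginning of an off period satisfies $|\mathbb EX_j(t)-\eta_j|\le Ce^{-ct}$. Splitting according to whether $\rho(s)\le g/2$, we obtain
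$$\mathbb E\big|\mathbb E[X_j(s+g)\mid\mathcal F_s]-\eta_j\big|\le Ce^{-cg}.\tag{5}$$
The variable in (5) is at most one, so (b) follows from Minkowski's inequality.

For (a), let $h$ be large and $g=\lceil h^{1/4}\rceil$. We have $\rho(s)\le g$ except with probability $Ce^{-cg}$. Condition on the past at $s+\rho(s)$, and discard the at most $2g$ slots of $A$ up to $s+2g$. Now $A$ is deterministic and the channel starts afresh. Write
$$X_j(t)-\eta_j=Y_t+Y'_t,\qquad Y'_t=\mathbb E[X_j(t)\mid\mathcal F_{t-g}]-\eta_j .$$

By (5) and Markov's inequality, $\sum_A|Y_t'|\le1$ except with probability $Che^{-cg}$. Taking every $g$th element of $A$ splits the $Y_t$ into $g$ martingale difference sequences of length at most $\lceil h/g\rceil$. By Azuma's inequality, each has a sum of modulus at most $h^{3/4}/(2g)$, except with probability $2e^{-ch^{1/4}}$. This proves (a).

The last assertion follows from regeneration. ∎

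### B. Lemmas for Theorem 1

We write $\nu(x)$ for a nonincreasing function that is $O(x^{-p})$ for every $p$. It may change from line to line.

A run is *joint* if all users start it in the same slot with the same $\ell_0$. We analyze a joint run as if it were never abandoned. The system agrees with this description until the first abandonment.

A level is *exact* if it passes Step 1 with no vacant rank. A *data segment* is a final schedule, a type III schedule, or a stage. All other slots of a level are *control slots*. A stage is *corrupt* if it is not the first of its level and the pool has both owned and vacant ranks.

The *cost* $Z_\ell$ of a level is the number of its control slots, omissions and corrupt slots, plus $2K'^2+3$ for each data segment. Let $Z(u)$ be the total cost of the levels begun by run time $u$.

**Lemma 2.** There is an $\ell^*$ such that a joint run with $\ell_0\ge\ell^*$ has the following properties, conditionally on the past at the end of its opening reset.

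(a) Data segments that are not corrupt have no collisions, and a final schedule gives each user at least its target rate. In any interval $J$ of run times up to $u$, user $i$ receives service at least $r_i|J|-Z(u)$.

(b) Given the past at the preceding reset, level $\ell$ is exact with probability at least $1-\nu(\ell)$. If $\mathbf r$ has type I, an exact level reaches a final schedule.

(c) $\|Z(u)\|_p\le C_p(\ell_0+\phi(u))$ for every $p\ge1$.

*Proof.* (a) All users see the same clear slots, so they compute the same $\mathbf x$. A success in Step 1 certifies that a rank has only one owner. A clear slot in the last $\lambda$ slots certifies that every user has a rank. The digits of an owned rank are read correctly, because its owner blocks the wrong parity.

Suppose that a group of $\mathbf x$ has one or two ranks, all owned. Then the corresponding number
$$r_i-\eta_j\qquad\text{or}\qquad r_i+r_{i'}-\eta_j-\eta_{j+1}$$
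has modulus at most $(2\ell+2)2^{-\ell}$. There are only finitely many numbers of these forms, so for large $\ell^*$ the number is zero. Thus a single user gets its target, and two partners compute the same $\theta$ in (4). The rate given by (4) equals the user's target whether or not the partner's rank is vacant.

If all pool ranks are owned, a receiver can see $a$ on a link only at an omission. So if no 1 is read after a stage, all pool members hold the correct new digits. It follows that in every data segment that is not corrupt, the users take distinct positions.

In an interval within such a segment, a user's service and its number of slots on each channel differ from their proportional shares by at most $2K'^2+2$. The rate falls short of the target by at most $2^{-b}$ in a segment of length $2^b$, and not at all in a final one. So each segment accounts for a shortfall of at most $2K'^2+3$, apart from omissions. This proves (a).

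(b) The starting slot of a level is known at the preceding reset. By Lemma 1, with probability $1-\nu(\ell)$, each window of $\lambda$ slots in Step 1 contains an on slot, and at least $\eta_N\lambda^2/2$ rounds begin with an on slot. In each such round, a given unranked user succeeds with probability at least $2^{1-K}/\lambda$. Hence the level is exact with probability $1-\nu(\ell)$.

For large $\ell^*$, an exact level orders the targets correctly and finds their true groups and type. In a true group $\{j,j+1\}$, both targets lie strictly between $\eta_{j+1}$ and $\eta_j$, so the requirement before (4) holds. The mixtures exist by the majorization theorem, as follows.

- In type I, the pool satisfies all its majorization inequalities strictly. So the rates $x_i+2\delta$ are attainable, which leaves room to make the weights rational.
- In type III, we have $\mathbf x\in\mathscr P$.
- In type II, the pool's inequalities are strict except for the total. So its targets are the exact rates of a distribution that contains the uniform distribution on bijections with a fixed weight $\epsilon>0$. Each link then has probability at least $\epsilon/K^2\ge1/\ell$. This distribution works at every stage.

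At most $K'^2$ rates and link probabilities must be preserved, so Carathéodory's theorem gives the bound on the number of atoms. This proves (b).

(c) We first bound the duration of broadcasts. Cut time at the beginnings of the on periods of channel $N$. A cycle of odd length, together with the following slot, contains on slots of both parities. It therefore finishes any broadcast that is under way at its start. Odd cycles have positive probability, by aperiodicity.

Consequently, $B$ broadcasts and a reset, starting at a slot known at the previous reset, take at most $D(B)$ slots, where $D(B)$ depends only on the channel and
$$\|D(B)\|_p\le C_p(B+1).$$

Step 1 takes at most $3\ell$ slots, apart from a possible reset. Step 2 takes at most $D(K\ell)$ slots if the level is exact, and $D(\ell^2)$ otherwise. By (b) and the Cauchy–Schwarz inequality, these steps have cost $O(\ell)$ in every $L^p$. Part (b) also shows that every moment of $K'$ is bounded uniformly in $\ell$.

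In a stage that is not corrupt, a link has more than $h$ omissions only if $h$ predetermined slots are all off. By Lemma 1, such a stage and its closing broadcasts have cost at most $C_pK'^2$ in conditional $L^p$ norm. The closing broadcasts of a corrupt stage obey the same bound. There are at most $\ell$ stages.

Now suppose that the pool has a vacant rank $i$ and an owned rank $i'$. In the first stage, nobody transmits on channel $N$ in the link $(i,i')$, which has at least $2^\ell/\ell-\ell^2-1$ slots. The level continues only if exactly one of them is on. So corrupt stages occur with probability at most
$$C\exp\big(-c(2^\ell/\ell)^{1/4}\big).$$
Their total length is at most $\ell\,2^{\ell(9/8)^\ell}$. Since $2^{1/4}>9/8$, their contribution is bounded in every $L^p$. Altogether $\|Z_\ell\|_p\le C_p\ell$, conditionally on the past at the preceding reset.

It remains to count the levels. An exact level lasts forever in type I, and at least $2^\ell$ slots in type III. In type II, every residue class of every link in stage $k$ has at least $2^{b_k/2}$ slots when $\ell^*$ is large. By Lemma 1, all $\ell$ stages are then completed with probability $1-\nu(\ell)$. In that case the level lasts at least $2^{b_\ell}$ slots, and $b_\ell\ge(17/16)^{\ell}$.

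In every type, therefore, if $\ell\ge C\phi(u)$, then level $2\ell$ begins by time $u$ with probability at most $\nu(\ell)$. Summing over the levels with Minkowski's inequality gives (c). ∎

Let $\Delta=\max\tau_i-\min\tau_i$. Fix $m_0\ge2\Delta+2$ with $\sqrt{m_0}\ge\ell^*$. From now on we consider only eras $m\ge m_0$. We identify the periods of different users that have the same era and size. Their starting slots differ by less than half a block.

**Lemma 3.** If some but not all users begin a period as callers, then no run starts in it, and all users begin the next period as callers. If all users begin it as callers, then any run that starts in it is joint. Such a run does start if channel $N$ is on in a slot common to all their middle gate blocks.

*Proof.* A runner's middle block for channel $j$ lies within a caller's three blocks for $j$. So if there is a caller, every runner applies (A1). It then transmits on channel $N$ throughout its gate, which covers every caller's middle gate block. This proves the first assertion.

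Suppose that all users are callers, and consider the first slot in which one of them senses $a$. Every other user is inside its own gate and is not transmitting. So it is sensing channel $N$, and it also receives $a$. The last assertion is immediate. ∎

Let $t_0$ be the slot at which the last user begins era $m_0$. If nobody begins this era as a caller, then by (A3) each user follows a final schedule of sufficient rate. We call these schedules the *initial configuration*. They need not come from a joint run. There are finitely many possible initial configurations, because there are finitely many histories up to $t_0$.

We claim that one collision of the initial configuration after $t_0$ forces collisions with bounded gaps. Each schedule is either periodic or determined by whether the fractional part $\{u\theta\}$ is less than an irrational $\theta$. In the latter case $u\ge2$, so $\{u\theta\}\notin\{0,\theta\}$. Hence the actions in a given slot recur $v$ slots later whenever $v$ is a multiple of all the periods and all the $v\theta$ are close enough to integers. Such $v$ have bounded gaps, by the uniform recurrence of a rotation of a torus. This proves the claim. We call such a configuration *colliding*.

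A joint run, or the initial configuration, is *intact* until some user abandons it. A period is *disturbed* if some user begins it as a caller, if some user applies (A1) in it, or if a colliding initial configuration is intact during part of it after the preceding period has ended for all users.

**Lemma 4.** A period of size $w$ is disturbed with probability at most $\nu(w)$. The only possible exceptions are the first two periods of each era when $\mathbf r$ has type II or III.

*Proof.* We may assume that $w$ is large. The two preceding periods have size at least $w-2$, and each size $w'$ occurs in at most $w'$ eras. We bound five events.

*1) A colliding initial configuration survives the period.* Some user collides in at least $cL$ of its $h_j$ slots on some channel $j$. By Lemma 1, with probability $1-\nu(w)$ it has at most $\eta_j(h_j-cL)+L^{3/4}$ successes there, and then (A2) applies. So this event has probability at most $\nu(w)$.

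*2) Channel $N$ is off throughout the common part of the middle gate blocks.* That part has at least $w/2$ slots, so this event has probability at most $\nu(w)$.

*3) A joint run or a noncolliding initial configuration is first abandoned in the period through (A2).* There have been no collisions in the period, apart from at most $\Delta+1$ slots up to $t_0$. Lemma 1 with $h=L$ gives probability at most $\nu(w)$.

*4) The same happens through (A1).* First consider a joint run that started in the same era. There are at most $w$ possible starting periods. Also $\ell_0\le17+\sqrt w$, and the run time is at most $Cw^3$. By Lemma 2(c) and the exponential tail of a reset, the length of the opening reset plus $Z(Cw^3)$ is at most $w^{2/3}$, except with probability $\nu(w)$.

Data segments are separated by control slots. So one of the $w$ sweeps of user $i$ lies in a single data segment that is not corrupt, and contains no omission. Moreover $2K'^2+3\le w^{2/3}$ in that segment.

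A joint run from an earlier era is final, by (A3). It has the same property unless $2K'^2+3>w^{2/3}$. That requires an inexact level $\ell\ge\max(w^{1/4},\sqrt{w'})$, where $w'$ is the size of the starting period. Summing Lemma 2(b) over all starting periods and all such levels gives $\nu(w)$. In a noncolliding initial configuration, the channel counts differ from their shares by at most a constant.

In such a sweep the rate of user $i$ is at least $r_i/2$, provided that $\ell^*$ is large. So it uses some channel $j$ with frequency at least $r_i/(2N)$. It therefore has at least
$$r_iw/(2N)-w^{2/3}$$
collision-free slots on $j$ in the middle block for $j$. These slots are determined when the sweep begins, and (A1) requires all of them to be off. Lemma 1 and a union bound over users, sweeps and channels give $\nu(w)$.

*5) In type I, a joint run is first abandoned through (A3) at the end of era $m$.* This run started in a period of size $w'\ge m$ in that era, at least $w'$ slots before the end of the era. By Lemma 2(b), (c), it is final within $w'$ slots except with probability $\nu(w')$. Summing over $w'$ gives $\nu(m)$. The initial configuration is never abandoned through (A3).

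Finally, suppose that some user begins a period as a caller. By Lemma 3, either a first abandonment occurred in one of the two preceding periods, or event 2 occurred in the preceding period. Rule (A3) can account for this only in the first two periods of an era. A first abandonment of a colliding configuration requires event 1 in the period before it. The other two kinds of disturbance are covered by these cases and by events 1 and 4. ∎

*Proof of Theorem 1.* The *span* of a period extends from the slot before its earliest start to its latest end. It has $O(w^2)$ slots. After $t_0$, every slot belongs to an intact joint run, to an intact noncolliding initial configuration, or to the span of a disturbed period. A noncolliding initial configuration causes a bounded shortfall.

Let $\Lambda_m\le C\bar w_m^3$ be the length of era $m$. By the end of that era, a run started in it is final or abandoned. Let $\rho_\pi$ be the length of the longest reset that could start in the span of period $\pi$. The exponential tail of a reset gives $\mathbb E\rho_\pi^2\le Cw$. Lemma 2(a) now yields
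$$\mathcal R_n\le C+C\sum_\pi (w^2+\rho_\pi)\mathbf 1\{\pi\text{ disturbed}\}+K\sum_\pi Z^{\pi}\big(\min(n,\Lambda_m)\big)\mathbf 1\{\text{a run starts in }\pi\}.\tag{6}$$
The sums are over the periods $\pi=(m,w)$ begun by slot $n$, and $Z^\pi$ refers to the run started in $\pi$. Runs start only in disturbed periods.

In type I, Lemmas 2(c) and 4 bound the expectation of (6) by $C+\sum_ww^3\nu(w)<\infty$.

In types II and III, they show that era $m$ contributes at most
$$C\big(m^2+\phi(\min(n,\Lambda_m))\big).$$
If $M$ is the last era begun, then $n\ge\bar w_{M-1}$. Hence $2^{M-1}\le\log\log n$ and
$$\sum_{m<M}\phi(\Lambda_m)\le C\phi(\bar w_{M-1})\le C\phi(n).$$
So the right side of (6) has expectation $O(\phi(n))$ in every type.

It remains to show that $|\mathbb ES_i(n)-\mathbb EG_i(n)|=O(\phi(n))$. For Bernoulli channels the difference is zero. In general, $S_i(n)-G_i(n)$ is the sum of $X_j(t)-\eta_j$ over the slots in which $i$ is alone on a channel $j$.

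By the estimate of (6), we may instead sum over the slots scheduled for $i$ by a noncolliding initial configuration and by the uncorrupted data segments of joint runs, while these are intact. This changes the expectation by $O(\phi(n))$.

For a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable set $A\subset(\sigma,n]$, we have
$$\Big|\mathbb E\Big[\sum_{t\in A}(X_j(t)-\eta_j)\,\Big|\,\mathcal F_\sigma\Big]\Big|\le V_j(\sigma).\tag{7}$$
Apply (7) to each whole planned schedule when it becomes known. Apply it again to the unused remainder when the schedule is abandoned. The initial configuration is known at $t_0$. For joint runs there are two cases.

- If $j=N$, every data segment is known at the reset that precedes it, where $V_N$ is a constant. The expected number of segments is $O(\phi(n))$.
- If $j\ne N$, add all coins and the whole path of channel $N$ to $\mathcal F_0$. By independence, this does not change $V_j$. The entire schedule of a joint run is now known when the run starts.

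Starts and first abandonments lie in spans of disturbed periods. By Lemma 1(b) and the Cauchy–Schwarz inequality, their total contribution is at most
$$C\sum_\pi w^2\,\mathbb P(\pi\text{ disturbed})^{1/2}=O(\phi(n)).$$
This completes the proof. ∎

### C. Lemmas for Theorem 2

Choose a large group $\{k'+1,\dots,k\}$, with $k\le N$ in type III. Let $U$ be the set of the $k$ users with the largest targets. Label three members of the group $1,2,3$.

A tie across a tight index would make both neighboring indices tight. So the group and $U$ are unambiguous, and they are constant on the relative interior of $F$. Every tight constraint contains all or none of users $1,2,3$. Thus transfers of rate among these three users are directions within $F$.

Fix the other targets and the sum $r_1+r_2+r_3$. Let $D\subset[0,1]^2$ be the set of $(r_1,r_2)$ that give a relative interior point of $F$. By Fubini's theorem, it suffices to treat almost every point of each such $D$.

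Put $y_i(t)=\eta_j$ if user $i$ transmits on channel $j$ in slot $t$, and $y_i(t)=0$ if it senses. A slot *fits* if $(y_i(t))_{i\in U}$ is a rearrangement of $(\eta_1,\dots,\eta_k)$.

We use the following result of Kane and Tao [15, Theorem 1]. For a finite family $\mathcal X$ of sets, the number of triples $(A_1,A_2,A)\in\mathcal X^3$ in which $A$ is the disjoint union of $A_1$ and $A_2$ is at most
$$|\mathcal X|^{3/\log_3(27/4)}\le|\mathcal X|^{7/4}.\tag{8}$$

**Lemma 5.** Suppose that, for each $i\in U$, the sequence $(y_i(t))_{t\le n}$ is a measurable function of $r_i$ alone. Let $E\subset D$ be the set of points at which all but at most $n^{1/8}$ of the first $n$ slots fit, and
$$\Big|\sum_{t\le n}y_i(t)-nr_i\Big|\le2n^{2/3},\qquad i=1,2,3.$$
Then $E$ has area at most $Cn^{-1/16}$, where $C$ is absolute.

*Proof.* Let $n$ be large, $q=\lceil n^{3/4}\rceil$ and $\epsilon=n^{-1/4}$. Sample slots $t_1,\dots,t_q$ independently and uniformly from $\{1,\dots,n\}$. Call a point of $D$ *good* if all sampled slots fit and the sample mean of $y_i$ is within $\epsilon$ of $r_i$ for $i=1,2,3$.

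By a union bound and Chebyshev's inequality, a point of $E$ fails to be good with probability at most
$$qn^{-7/8}+\frac{12}{q\epsilon^2}\le\frac12.$$
Fix a sample for which the good points have at least half the area of $E$.

The sequences of the other members of $U$ are fixed on $D$. So at all good points, users $1,2,3$ divide the same multiset of three values in slot $t_s$. Let $\Omega$ be the set of pairs $(s,v)$ such that $v$ occurs exactly once in that multiset. Put
$$A_i(r_i)=\{(s,y_i(t_s)):s\le q\}\cap\Omega .$$

At a good point, the sets $A_1,A_2,A_3$ partition $\Omega$. Moreover $A_i$ determines all the sampled values of $y_i$, because a multiset of size three has at most one repeated value. Hence $A_i$ determines the sample mean of $y_i$.

Consider any translate of the grid $3\epsilon\mathbb Z^2$. On its points in $D$, each of $r_1,r_2,r_3$ takes at most $1/\epsilon$ values, spaced at least $3\epsilon$ apart. Distinct good grid points therefore give distinct triples $(A_1,A_2,\Omega\setminus A_3)$. These sets come from a family of size at most $3/\epsilon$. By (8), there are at most $(3/\epsilon)^{7/4}$ good grid points.

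Integrating over the translates, the good set has area at most $9\epsilon^2(3/\epsilon)^{7/4}=Cn^{-1/16}$. ∎

Call a slot *wasted* if the members of $U$ receive total service less than $\eta_1+\dots+\eta_k$. The deficit is then at least a constant $\gamma>0$ that depends only on $K$ and $\boldsymbol\eta$. Let $W(n)$ count the wasted slots up to $n$.

A slot that is not wasted fits, and each transmitting member of $U$ is alone on its channel. If $k\le N$, all members transmit in such a slot. If $k>N$, all channels are occupied, so every sensing member receives $\bar a$.

Since $k$ is tight,
$$\gamma W(n)\le\sum_{i\in U}\big(nr_i-G_i(n)\big)\le\mathcal R_n.\tag{9}$$
The middle sum is nonnegative, so the surplus of one member is at most the total shortfall of the others. Therefore
$$\Big|\sum_{t\le n}y_i(t)-nr_i\Big|\le\mathcal R_n+W(n),\qquad i\in U.\tag{10}$$

Let $H_n$ be the event $\{\mathcal R_n\le n^{2/3}\}$. For large $n$, if $H_n$ holds and $W(n)\le n^{1/8}$, then the realized sequences satisfy the conditions that define $E$.

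**Lemma 6.** In type III there is a $c_0>0$, depending only on $K$ and $\boldsymbol\eta$, such that
$$\int_D\mathbb P_{\mathbf r}\big(H_n,\ W(n)\le c_0\log n\big)\,dr_1dr_2\le Cn^{-1/32}.$$

*Proof.* Define a reference law $\mathbb Q_{\mathbf r}$ with the same policy but different feedback. A member of $U$ that uses channel $j$ receives $a$ if a fresh private uniform variable is below $\eta_j$. The other users receive feedback from its true conditional law, given the actions and the feedback of $U$. Where that law is undefined, choose it arbitrarily. The quantities $W(n)$ and $\mathcal R_n$ remain the same functions of the actions.

Under $\mathbb Q_{\mathbf r}$, fix the seed and the private uniform variables. The actions of each $i\in U$ then depend on $r_i$ alone. By Lemma 5, the integral with $\mathbb Q_{\mathbf r}$ in place of $\mathbb P_{\mathbf r}$ is at most $Cn^{-1/16}$.

Let $\beta=\min(\eta_N,1-\eta_1)$. In a slot that is not wasted, the members of $U$ transmit alone on distinct channels, so the two feedback laws agree. In a wasted slot, the ratio of the true probability to the reference probability is at most $\beta^{-K}$. The likelihood ratio of a trajectory is thus at most $\beta^{-KW(n)}$. Take $c_0=1/(32K\log(1/\beta))$. ∎

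For type II we weight each wasted slot by the cost of describing it. Put
$$\Phi(n)=\sum_{t\le n,\ t\text{ wasted}}(K+1+2\log t).$$

**Lemma 7.** In type II,
$$\int_D\mathbb P_{\mathbf r}\big(H_n,\ \Phi(n)\le\tfrac1{32}\log n\big)\,dr_1dr_2\le Cn^{-1/32}.$$

*Proof.* Fix the seed and all channel states. A *record* lists the wasted slots up to $n$, together with the feedback of the members of $U$ in those slots. Summing over all possible records,
$$\sum 2^{-\Phi(n)}\le\prod_{t\ge1}\Big(1+\frac1{2t^2}\Big)<3 .$$
So at most $3n^{1/32}$ records have $\Phi(n)\le\frac1{32}\log n$.

Given a record, simulate each member of $U$ separately. In a listed slot, give it the listed feedback. In any other slot, give it the state of its channel if it transmits, and $\bar a$ if it senses. Its simulated actions depend on its own target alone. They equal its true actions at every $\mathbf r$ that produces this record.

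Since $W(n)\le\Phi(n)$, Lemma 5 bounds the relevant area by $Cn^{-1/16}$ for each record. Sum over the records, and average over the seed and the channel states. ∎

*Proof of Theorem 2.* Apply the Borel–Cantelli lemma along $n=2^j$ in Lemmas 6 and 7. For almost every point of $D$, almost surely, and for all large $j$,
$$H_{2^j}\ \Longrightarrow\ \begin{cases}W(2^j)>c_0j&\text{in type III},\\ \Phi(2^j)>j/32&\text{in type II}.\end{cases}\tag{11}$$
Let $n$ be large, and put $j_0=\lceil\log\log n\rceil$ and $j_1=\lfloor\log n\rfloor$.

In type III, either $H_{2^{j_1}}$ fails, so that $\mathcal R_n\ge(n/2)^{2/3}$, or $W(n)>c_0j_1$.

In type II, if $H_{2^j}$ fails for some $j\in[j_0,j_1]$, then $\mathcal R_n\ge(\log n)^{2/3}$. Otherwise (11) applies throughout this range. A wasted slot in $(2^j,2^{j+1}]$, with $j_0\le j<j_1$, adds at most $3j<96\,\Phi(2^j)$ to $\Phi$. It therefore multiplies $\Phi$ by at most $97$. Also $\Phi(2^{j_0})\le3j_0W(n)$. Hence
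$$\frac{j_1}{32}<\Phi(2^{j_1})\le3j_0W(n)\,97^{W(n)},$$
which gives $W(n)\ge\frac18\log\log n$ for large $n$.

In both types, (9) now gives the almost sure bound in (a). Fatou's lemma gives the bound in expectation.

For (b), the process $S_i(n)-G_i(n)$ is a martingale with bounded increments, so it is $o(n^{2/3})$ almost surely. The hypothesis of (b) then implies that $H_n$ holds for all large $n$. The argument above gives $\liminf_n W(n)/\phi(n)\ge c$ almost surely. By (9) and Fatou's lemma,
$$\sum_{i\in U}\big(nr_i-\mathbb ES_i(n)\big)\ge\gamma\,\mathbb EW(n)=\Omega(\phi(n)).$$
This proves (b). ∎

To see that CAS satisfies the hypothesis of (b), combine Theorem 1 with Markov's inequality and the Borel–Cantelli lemma along powers of two. Since $\mathcal R_n$ is nondecreasing, this gives $\mathcal R_n=o(n^{2/3})$ almost surely. The martingale estimate above transfers the bound to $S_i$.

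### D. Periodic Channels

Suppose that the cycle lengths of channel $j$ have greatest common divisor $d_j$, and that the users know a common multiple $d$ of the $d_j$. Condition on the phases of the channels. Then (5) and Lemma 1 hold with $\eta_j$ replaced by a $d$-periodic function $\eta_j(t)$ of average $\eta_j$. Use this function in the definition of service.

Within a run, repeat every slot outside the resets $d$ times. Read the feedback of this stretched slot as $a$ if any repetition returns $a$. A stretched slot on channel $j$ has service $d\eta_j$. By Lemma 1, among $h$ predetermined stretched slots, at least $\eta_jh/2$ contain an on slot, except with probability $Ce^{-ch^{1/4}}$.

The proof of Theorem 1 then needs only constant factors and three changes.

1. The cycle lengths of channel $N$ generate the multiples of $d_N$ modulo $2d$. So, with positive probability, a fixed number of consecutive on periods begin in stretched slots of both parities. This replaces the odd cycle in Lemma 2(c).
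2. A collision in a slot with $\eta_j(t)=0$ costs no service and is ignored in the definition of a colliding configuration. The recurrence shifts $v$ are taken to be multiples of $d$.
3. The sum of $\eta_j(t)$ over the $h_j$ slots in (A2) differs from $\eta_jh_j$ by at most $2d$. The threshold $2L^{3/4}$ absorbs this difference.

Hence Theorem 1 also holds for periodic channels, with the mean regret (2) unchanged.
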